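# Private Clustering Is Equivalent to Random Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for differentially private clustering pay an additive error that grows with the dimension or the size of the data domain. We determine, for every metric space, what it costs to remove this dependence under $(\epsilon,\delta)$-privacy. The best approximation ratio is $\Theta(\sigma)$ for $k$-median and $\Theta(\sigma^2)$ for $k$-means, where $\sigma$ measures how well the space can be randomly cut into cells of small diameter. For subsets of Euclidean space, $\sigma$ is the classical separation modulus up to a constant factor. The main step extracts a random partition from an arbitrary private clustering algorithm. As applications, we show that the optimal $k$-means ratio for $s$-sparse vectors is $\Theta(s)$ in every dimension, and we characterize the subsets of Hilbert space on which private $k$-means has vanishing excess loss.

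## 1. Introduction

Balcan et al. (2017) cluster points of $\mathbb{R}^d$ privately by cutting space with randomly shifted grids and keeping the cells that hold many points. The random shift matters because privacy hides lightly populated cells, so a cluster that is cut into many pieces disappears. They also show that structure in the domain helps: for sparse vectors, the dependence of the additive error on $d$ drops from polynomial to logarithmic.

Two questions follow. On which domains can the dependence on dimension be removed entirely? And are random partitions merely one technique, or does every private algorithm need them? We show that these questions have the same answer.

Call a random partition of a finite metric space $X$ an *$(r,\Delta)$-partition* if every cell has diameter at most $\Delta$, and any two points at distance at most $r$ are separated with probability at most $1/2$. The *partition modulus* $\sigma(X)$ is the least $\sigma\ge1$ such that $X$ has a $(\Delta/\sigma,\Delta)$-partition for every $\Delta>0$. The classical *separation modulus* $\mathsf{SEP}(X)\ge1$ is defined in the same way, except that each pair $x,y$ must be separated with probability at most $\mathsf{SEP}(X)\operatorname{dist}(x,y)/\Delta$. Hence $\sigma(X)\le2\,\mathsf{SEP}(X)$.

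Let $\mathcal L$ be the $k$-median loss ($z=1$) or the $k$-means loss ($z=2$). As in Balcan et al. (2017), the data lie in a public ball of radius $\Lambda$, and additive error is measured in units of $\Lambda^z$.

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Fix $k\ge1$, $z\in\{1,2\}$ and a function $A$ with $C_0k\log n\le A(n)=o(n)$. For a finite metric space $X$, let $\rho^*(X)$ be the infimum of all $\rho\ge1$ such that, for every $n\ge2$ and every ball in $X$, some $(1,n^{-3})$-differentially private algorithm achieves*

$$\mathbb E\,\mathcal L\le\rho\cdot\mathsf{OPT}+A(n)\Lambda^z$$

*on all datasets of $n$ points in that ball, where $\Lambda$ is its radius. Then*

$$c\,\sigma(X)^z\le\rho^*(X)\le C_1\,\sigma(X)^z,$$

*where $c>0$ depends only on $k$ and $A$. If $X$ is Euclidean, the same holds with $\mathsf{SEP}(X)$ in place of $\sigma(X)$.*

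The proof gives a dichotomy for every family of spaces. If $\sigma$ is bounded on the family, a constant ratio is achievable with additive error $\mathsf O(k\Lambda^z\log n)$. Otherwise, for every constant ratio, the worst-case additive error over the family is $\Omega(n\Lambda^z)$, the order achieved by ignoring the data.

Section 7 contains three further results.

- For $s$-sparse vectors, $\sigma=\Theta(\sqrt s)$ whatever the dimension.
- On a bounded subset of Hilbert space, private $k$-means with ratio exactly $1$ and additive error $o(n)$ is possible if and only if the *convex hull* admits random partitions at every scale.
- The constant $c$ is the reciprocal of a tower function. This is unavoidable, even for Euclidean sets.

## 2. Related Work

**Private Clustering:** After Balcan et al. (2017), Kaplan & Stemmer (2018) obtained a constant ratio in $\mathbb R^d$ through locality-sensitive hashing, and Ghazi et al. (2020) essentially matched the non-private ratio. With a constant ratio, the additive error for the full Euclidean ball is $\tilde\Theta(k\sqrt d)$; see Dupré la Tour et al. (2024) for algorithms and Peter et al. (2024) for lower bounds. The latter also trade the ratio against the additive error, and for the full ball their dependence on $n$ is far better than ours. In general metrics, the errors of Gupta et al. (2010) and Jones et al. (2021) grow with $\log|X|$. Our algorithm combines the heavy cells of Balcan et al. (2017) with the scale-by-scale covering of Jones et al. (2021). The main contribution is the converse.

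**Geometric Characterizations:** For mean estimation, Nikolov et al. (2013) characterize the $(\epsilon,\delta)$-private error up to factors polylogarithmic in the dimension and domain size. Those are the factors at issue here. Błasiok et al. (2019) give bounds through packing numbers for the stronger notion of concentrated privacy. For binary classification, private learnability is characterized by the Littlestone dimension (Alon et al., 2019; Bun et al., 2020), also with an unavoidable tower. Closest in spirit is Hopkins et al. (2024), who relate replicable mean estimation in $\mathbb R^d$ to tilings of small surface area. Replicability is in turn related to privacy (Bun et al., 2023). That argument uses continuously varying families of distributions, which an arbitrary domain does not provide.

**Random Partitions:** The separation modulus is well studied in algorithms and metric geometry (Lee & Naor, 2005). It is $\mathsf O(\log|X|)$ for all spaces (Bartal, 1996), $\Theta(\sqrt d)$ for $\mathbb R^d$ (Charikar et al., 1998), $\mathsf O(1)$ for trees (Klein et al., 1993), and at most linear in the doubling dimension (Gupta et al., 2003). Theorem 1 turns each of these into a statement about privacy.

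## 3. Preliminaries

The domain $X$ is a finite public subset of a metric space $Y$. It is *Euclidean* if it embeds isometrically in a Hilbert space. For an infinite domain, $\sigma$, $\mathsf{SEP}$ and $\rho^*$ denote suprema over finite subsets. Balls $\mathcal B(x,r)$ are closed, and a *ball in $X$* is a set $X\cap\mathcal B(x_0,\Lambda)$ with $x_0\in X$.

For a dataset $(x_1,\dots,x_n)$ and a set $Z\subseteq Y$, let $\mathcal L(Z)=\sum_i\operatorname{dist}(x_i,Z)^z$. Algorithms output at most $k$ centers in $Y$, and $\mathsf{OPT}$ is the infimum of the loss over such outputs. Restricting the centers to any finite set that contains the data loses a factor of at most $2^z$: move each center to its nearest point of that set.

An algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\Pr(M(S)\in E)\le e^\epsilon\Pr(M(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry. We take $0<\epsilon\le1$ and $0<\delta\le1/2$. We write $\operatorname{tower}(m)$ for a tower of $m$ twos, and $\log^*$ for its inverse. We use two known tools.

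**Lemma 1** (Stable histogram)**.** *Suppose that changing one data point changes at most two entries of a histogram, each by at most one. There is an $(\epsilon,\delta)$-private algorithm that releases nonnegative counts, gives $0$ to every empty cell, and always has error at most $\theta(\epsilon,\delta)=2+\frac4\epsilon\ln\frac1\delta$ in each cell.*

*Proof.* Let $b=\theta/2$. Add independent noise with density proportional to $e^{-\epsilon|t|/2}$ on $[-b,b]$ (Geng et al., 2020), and replace values at most $b$ by $0$. The interval $[b-1,b]$ has mass at most $\delta/2$, so each changed entry costs $(\epsilon/2,\delta/2)$. The other claims are immediate. □

An *interior point* of $I\in[N]^n$ is any $j$ with $\min I\le j\le\max I$.

**Lemma 2** (Bun et al., 2015)**.** *For every $n$ there is an integer $N$, with $n\le N\le\operatorname{tower}(\mathsf O(n))$, such that no $(1,\frac1{500n^2})$-private algorithm finds an interior point of every $I\in[N]^n$ with probability at least $3/4$.*

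*Proof.* Theorem 3.2 of Bun et al. (2015) states that, for a fixed $\epsilon<1/4$, an $(\epsilon,\frac1{50m^2})$-private algorithm on $m$ points with this success probability needs $m=\Omega(\log^*N)$. Given an algorithm as in the lemma, run it on a random $n$-subset of $m=10n$ points. By amplification (Balle et al., 2018), the result is private with parameters $\ln(1+\frac{e-1}{10})<\frac14$ and $\frac1{5000n^2}=\frac1{50m^2}$. An interior point of the subset is an interior point of the whole input. □

## 4. Why Direct Rounding Fails

Given a private clustering algorithm $M$, one might partition $X$ by rounding each $x$ to $M(x,\dots,x)$. This gives nothing. By Lemma 1, a private algorithm can return $x$ itself on that input, and then every cell is a singleton.

The usual lower bounds do not apply either. A regular simplex has arbitrarily large packings, yet Lemma 1 clusters it accurately. Fingerprinting gives polynomial bounds, but Theorem 8 exhibits spaces of large modulus on which about $\log^*\sigma$ data points suffice.

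We use instead the obstruction supplied by linear programming duality. A space without good partitions carries a random walk that, although it moves slowly, is very unlikely to remain in any prescribed set of small diameter. We give $M$ the positions of this walk at $n$ secret times. Its output is correlated with the walk, and the correlation decays quickly before the first secret time and after the last one. The time of highest correlation is therefore an interior point of the secret times, which Lemma 2 forbids.

## 5. From Random Partitions to Private Clustering

Let the data lie in $B=X\cap\mathcal B(x_0,\Lambda)$, and let $n\ge2$. Write $\sigma=\sigma(X)$, $J=\lceil\log_2n\rceil$ and $\Delta_j=2^{-j}\Lambda$.

**Algorithm 1.**

1. Set $C=\{x_0\}$ and declare every data point active.
2. For $j=J,J-1,\dots,1$, perform three rounds of the following.
   - Draw a fresh $(\Delta_j/\sigma,\Delta_j)$-partition of $B$. Fix a representative of each cell without looking at the data.
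   - Count the active points in each cell by Lemma 1, with parameters $\big(\frac{\epsilon}{12j^2},\frac{\delta}{6j^2}\big)$.
   - Select the $k$ cells with the largest positive noisy counts, or all such cells if there are fewer. Add their representatives to $C$ and deactivate their points.
3. Move each data point to its nearest point of $C$. Add Laplace noise of scale $4/\epsilon$ to each of the $|C|$ counts, and replace negative values by $0$.
4. Run a constant-factor non-private algorithm (Gupta & Tangwongsan, 2008) on this weighted set, with centers in $C$. Output its solution $Z$.

The algorithm runs in polynomial time, given a routine that draws a partition and maps points to their representatives.

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* Fix the partitions and the earlier outputs. Whether a point is active then depends only on that point, so Lemma 1 applies in every round. By composition and $\sum_jj^{-2}<2$, Step 2 is $(\epsilon/2,\delta)$-private. Step 3 is $\epsilon/2$-private, and Step 4 is post-processing. □

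**Theorem 3.** *The output of Algorithm 1 obeys*

$$\mathbb E\,\mathcal L(Z)\le\mathsf O(\sigma^z)\,\mathsf{OPT}+\mathsf O\Big(\frac{k\Lambda^z}{\epsilon}\log\frac n\delta\Big).$$

*Proof.* Choose $Z^*\subseteq B$ with $|Z^*|\le k$ and $\mathcal L(Z^*)\le2^z\mathsf{OPT}$. Let $m_j$ be the number of data points farther than $\Delta_j/\sigma$ from $Z^*$. Summing a geometric series for each point gives

$$\sum_jm_j\Delta_j^z\le2\sigma^z\mathcal L(Z^*).$$

Let $\theta_j=\mathsf O(j^3\epsilon^{-1}\log\frac1\delta)$ be the histogram error at scale $j$.

Suppose a round at scale $j$ starts with $u$ active points. At least $u-m_j$ of them are within $\Delta_j/\sigma$ of $Z^*$. So the cells that meet $Z^*$ hold at least $(u-m_j)/2$ active points in expectation. The selected cells hold at most $2k\theta_j$ fewer. The expected number left active is therefore at most $u/2+m_j/2+2k\theta_j$.

Let $u_j$ be the expected number of active points after scale $j$, with $u_{J+1}=n$. Three rounds give

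$$u_j\le u_{j+1}/8+m_j+4k\theta_j.$$

Put $\Phi=\sum_{j=1}^Ju_j\Delta_j^z$. Since $n\Delta_J^z\le\Lambda^z$ and $z\le2$, we have $\sum_{j=1}^Ju_{j+1}\Delta_j^z\le\Lambda^z+4\Phi$. Consequently

$$\Phi\le\frac\Phi2+\frac{\Lambda^z}8+2\sigma^z\mathcal L(Z^*)+\mathsf O\Big(\frac{k\Lambda^z}\epsilon\log\frac1\delta\Big).$$

A point deactivated at scale $j$ is within $\Delta_j$ of $C$, and every point is within $\Delta_0$ of $x_0$. Hence

$$\mathbb E\,\mathcal L(C)\le\Lambda^z+4\Phi\le\mathsf O(\sigma^z)\,\mathsf{OPT}+\mathsf O\Big(\frac{k\Lambda^z}\epsilon\log\frac1\delta\Big).$$

Let $\mathcal L'$ be the loss of the moved points and $\tilde{\mathcal L}$ the loss under the noisy weights. For centers in $B$, these differ by at most $(2\Lambda)^zD$, where $D$ is the total error in the weights. As $|C|\le3kJ+1$, we have $\mathbb ED=\mathsf O(k\epsilon^{-1}\log n)$. The triangle inequality gives

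$$\mathcal L(Z)\le2\mathcal L(C)+2\mathcal L'(Z),\qquad\mathcal L'(Z^*)\le2\mathcal L(C)+2\mathcal L(Z^*).$$

Step 4 ensures $\tilde{\mathcal L}(Z)=\mathsf O(\tilde{\mathcal L}(Z^*))$. Thus $\mathcal L(Z)=\mathsf O(\mathcal L(C)+\mathcal L(Z^*)+\Lambda^zD)$, and we take expectations. □

## 6. From Private Clustering to Random Partitions

In this section $V$ is a finite metric space and $\mathcal U$ is a family of subsets covering $V$. A set is *admissible* if it lies inside a member of $\mathcal U$. The exponent $p$ may always be taken to be $1$, and may be taken to be $2$ when $V$ is Euclidean.

### 6.1. A Partition or a Walk

For a Markov chain $(\xi_t)$ and a set $U$, define the killed kernel

$$P^U_t(x,y)=\Pr\big(\xi_t=y,\ \xi_s\in U\text{ for all }s\le t\ \big|\ \xi_0=x\big).$$

The next lemma uses two known ideas. One is Cheeger's inequality for intrinsic metrics (Bauer et al., 2015). The other is the Lyons–Zheng martingale decomposition, as applied by Naor et al. (2006).

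**Lemma 3.** *For all $r,T>0$, at least one of the following holds.*

*(i) There is a random partition of $V$ into admissible sets that separates each pair $x,y$ with probability at most $T(\operatorname{dist}(x,y)/r)^{p/2}$.*

*(ii) Some nonempty $W\subseteq V$ carries a stationary reversible continuous-time Markov chain $(\xi_t)$, with stationary law $\nu>0$, such that:*

- *for every $U\in\mathcal U$ and $t\ge0$, the operator $P_t^U$ has norm at most $e^{-T^2t/8}$ on $L^2(\nu)$;*
- *with probability at least $0.95$, $\operatorname{dist}(\xi_t,\xi_0)\le r$ for all $t\le t_0:=1/200$.*

*Proof.* Write $\ell(x,y)=(\operatorname{dist}(x,y)/r)^{p/2}$ and assume that (i) fails. Sums over $\{x,y\}$ run over unordered pairs of distinct points.

**An expanding subset.** By the minimax theorem, there are symmetric weights $w(x,y)\ge0$ such that every partition into admissible sets cuts total weight greater than $T\sum_{\{x,y\}}w(x,y)\ell(x,y)$. Define $\nu(x)=\sum_{y\in V\setminus\{x\}}w(x,y)\ell(x,y)$. The threshold then equals $\frac T2\nu(V)$.

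Start from $W=V$. As long as some nonempty admissible $F\subseteq W$ has $w(F,W\setminus F)\le\frac T2\nu(F)$, remove it from $W$. If this exhausted $V$, the removed sets would form a partition cutting weight at most $\frac T2\nu(V)$. So the process stops at a nonempty $W$ with

$$w(F,W\setminus F)>\tfrac T2\,\nu(F)\quad\text{for all nonempty admissible }F\subseteq W.\tag{1}$$

Singletons are admissible, so (1) implies $\nu>0$ on $W$. Rescale $w$ so that $\nu(W)=1$.

Let the chain on $W$ jump from $x$ to $y\ne x$ at rate

$$q(x,y)=\frac{w(x,y)}{\ell(x,y)\,\nu(x)}.$$

It is reversible with respect to $\nu$. Since $\sum_yq(x,y)\ell(x,y)^2\le1$, it satisfies

$$\sum_{y}q(x,y)\operatorname{dist}(x,y)^p\le r^p\quad\text{for all }x\in W.\tag{2}$$

**The killed kernel.** The Dirichlet form of the chain is $\mathcal E(f)=\sum_{\{x,y\}\subseteq W}\frac{w(x,y)}{\ell(x,y)}(f(x)-f(y))^2$. Let $f$ vanish outside some $U\in\mathcal U$. Integrate (1) over the level sets of $f^2$, and then apply Cauchy–Schwarz:

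$$\begin{aligned}\tfrac T2\|f\|_\nu^2&\le\sum_{\{x,y\}\subseteq W}w(x,y)\,|f(x)^2-f(y)^2|\\&\le\mathcal E(f)^{1/2}\Big(\sum_{\{x,y\}\subseteq W}w(x,y)\ell(x,y)(f(x)+f(y))^2\Big)^{1/2}\le\sqrt{2\,\mathcal E(f)}\;\|f\|_\nu.\end{aligned}$$

Thus $\mathcal E(f)\ge\frac{T^2}8\|f\|_\nu^2$. The principal submatrix $Q_U$ of the generator on $U\cap W$ is self-adjoint in $L^2(\nu)$, and all its eigenvalues are at most $-T^2/8$. On $U\cap W$ we have $P_t^U=e^{tQ_U}$, which gives the norm bound.

**Confinement.** If $p=1$, then by (2) the expected length of the trajectory up to time $t_0$ is at most $t_0r$. Markov's inequality finishes this case.

If $p=2$, regard the states as vectors, and put

$$b(x)=\sum_yq(x,y)(y-x),\qquad G_t=\xi_t-\xi_0-\int_0^tb(\xi_s)\,ds.$$

Then $G$ is a martingale, and $\mathbb E\|G_{t_0}\|^2\le t_0r^2$ by (2). Let $G^*$ be the same martingale for the reversed chain $(\xi_{t_0-t})$, which has the same law. At every time $t\le t_0$ that is not a jump time, the integrals cancel in

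$$2(\xi_t-\xi_0)=G_t-G^*_{t_0}+G^*_{t_0-t}.$$

By Doob's inequality, $\sup_{t\le t_0}\|\xi_t-\xi_0\|$ has $L^2$ norm at most $\frac12(2+1+2)\sqrt{t_0}\,r$. It exceeds $r$ with probability at most $\frac{25}4t_0<0.05$. □

### 6.2. Privacy Excludes the Walk

**Theorem 4.** *For each $n$ there is $T_n\le\operatorname{tower}(\mathsf O(n))$ with the following property. Let $k\le n$, and let $M$ be a $(1,\frac1{500n^2})$-private algorithm on $V^n$ that outputs a list of at most $k$ members of $\mathcal U$. Suppose that for every $x\in V$ and every dataset inside $V\cap\mathcal B(x,r)$, with probability at least $0.9$ some listed set contains $V\cap\mathcal B(x,r)$. Then $V$ has a random partition into admissible sets with*

$$\Pr(x,y\text{ are separated})\le T_n\Big(\frac{\operatorname{dist}(x,y)}r\Big)^{p/2}\quad\text{for all }x,y\in V.$$

*Proof.* Take $N$ from Lemma 2, and set

$$T=T_n=40\sqrt{N\ln(10N^{n+3})},\qquad\tau=t_0/N.$$

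Then $e^{-T^2\tau/8}=1/(10N^{n+3})$. If the conclusion fails, Lemma 3 provides a chain $(\xi_t)$. We use it to solve the interior point problem on $[N]$.

Write $y_j=\xi_{j\tau}$. For $I=(i_1,\dots,i_n)\in[N]^n$, let $\mathcal F_I=M(y_{i_1},\dots,y_{i_n})$. For $U\in\mathcal U$ and $x\in W$, define the score

$$g_U(x)=\sum_{I'\in[N]^n}\ \sum_{j\in[N]}\Pr\big(U\in\mathcal F_{I'}\mid y_j=x\big).$$

The scores are fixed functions and do not depend on any input. Each list has at most $k\le N$ members, so

$$\sum_{U\in\mathcal U}\sum_{x\in W}\nu(x)g_U(x)\le kN^{n+1}\le N^{n+2}.\tag{3}$$

On input $I$, the interior point algorithm does the following.

1. Sample a stationary trajectory $(\xi_t)_{t\le t_0}$ and compute $\mathcal F_I$.
2. Take the first $U\in\mathcal F_I$ that contains the whole trajectory. If there is none, output $1$.
3. Output an index $j\in[N]$ that maximizes $g_U(y_j)$.

The trajectory is independent of $I$. Once it is fixed, changing one entry of $I$ changes at most one input of $M$, and the rest is post-processing. The algorithm is therefore $(1,\frac1{500n^2})$-private.

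Fix $I$, and let $a=\min I$ and $b=\max I$. With probability at least $0.95$ the trajectory stays in $\mathcal B(\xi_0,r)$. By the hypothesis on $M$, Step 2 then finds a set with probability at least $0.9$. So Step 2 fails with probability at most $0.15$.

Suppose Step 3 outputs some $j>b$ using the set $U$. Then $U\in\mathcal F_I$, the chain stays in $U$ during $[b\tau,j\tau]$, and $g_U(y_j)\ge g_U(y_b)$. Given $y_b$, the list $\mathcal F_I$ is independent of the trajectory after time $b\tau$. Also $\Pr(U\in\mathcal F_I\mid y_b=x)\le g_U(x)$. For fixed $U$ and $j$, this event therefore has probability at most

$$\begin{aligned}&\sum_{x,y}\nu(x)\,g_U(x)\,P^U_{(j-b)\tau}(x,y)\,\mathbf 1\{g_U(y)\ge g_U(x)\}\\&\qquad\le\sum_{x,y}\nu(x)\sqrt{g_U(x)}\;P^U_{(j-b)\tau}(x,y)\sqrt{g_U(y)}\ \le\ e^{-T^2\tau/8}\sum_x\nu(x)g_U(x).\end{aligned}$$

By reversibility, the same bound holds for each $j<a$, conditioning on $y_a$. Sum over $U$ and over at most $N$ values of $j$. By (3), Step 3 outputs an index outside $[a,b]$ with probability at most $N^{n+3}e^{-T^2\tau/8}=0.1$.

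The algorithm thus succeeds with probability at least $3/4$ on every input, contradicting Lemma 2. □

### 6.3. Combining the Scales

**Theorem 5.** *Let $k\le n$ and $\rho\ge1$. Suppose that for every ball in $X$, of any radius $\Lambda$, some $(1,\frac1{500n^2})$-private algorithm achieves*

$$\mathbb E\,\mathcal L\le\rho\cdot\mathsf{OPT}+10^{-4}n\Lambda^z$$

*on all datasets of $n$ points in that ball. Then $\sigma(X)\le3600\,T_n^2\,\rho^{1/z}$. If $X$ is Euclidean, then also $\mathsf{SEP}(X)\le300\,T_n\,\rho^{1/z}$.*

*Proof.* Let $V\subseteq X$ be nonempty with diameter at most $\Lambda$, so that it lies in a ball of radius $\Lambda$. Put $r=\Lambda/(100\rho^{1/z})$.

Suppose the data lie in $V\cap\mathcal B(x,r)$ for some $x\in V$. Then $\mathsf{OPT}\le nr^z$, and so $\mathbb E\,\mathcal L\le2n(\Lambda/100)^z$. By Markov's inequality, $\mathcal L\le n(\Lambda/5)^z$ with probability at least $0.9$. In that event some output center $o$ is within $\Lambda/5$ of a data point, and hence $\mathcal B(x,r)\subseteq\mathcal B(o,\Lambda/4)$.

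Replace each output center $o$ by the set $V\cap\mathcal B(o,\Lambda/4)$. Apply Theorem 4, with $\mathcal U$ the family of subsets of $V$ of diameter at most $\Lambda/2$. We obtain a random partition of $V$ into such sets, with separation probabilities at most $T_n(100\rho^{1/z}\operatorname{dist}(x,y)/\Lambda)^{p/2}$.

Now fix $\Delta>0$, and take $m\ge1$ with $2^m\Delta\ge\operatorname{diam}X$. Start from the single cell $X$, and refine every current cell in this way for $\Lambda=2^m\Delta,\dots,2\Delta$. The final cells have diameter at most $\Delta$. A pair $x,y$ is separated with probability at most

$$\sum_{j\ge1}T_n\Big(\frac{100\rho^{1/z}\operatorname{dist}(x,y)}{2^j\Delta}\Big)^{p/2}\le3T_n\Big(\frac{100\rho^{1/z}\operatorname{dist}(x,y)}{\Delta}\Big)^{p/2}.$$

The two claims are the cases $p=1$ and $p=2$. □

*Proof of Theorem 1.* The upper bounds follow from Theorems 2 and 3 and from $\sigma\le2\,\mathsf{SEP}$. For the lower bounds, choose $n\ge\max\{k,500\}$ with $A(n)\le10^{-4}n$. This choice depends only on $k$ and $A$. Since $n^{-3}\le\frac1{500n^2}$, Theorem 5 applies to every $\rho>\rho^*(X)$. □

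Taking $k=z=1$ and $A(n)=C_0\log n$ shows in particular that $\sigma$ and $\mathsf{SEP}$ agree up to an absolute constant on all Euclidean sets.

## 7. Extensions

### 7.1. High-Dimensional Sparse Data

**Theorem 6.** *For $1\le s\le d$, the set of $s$-sparse vectors in $\mathbb R^d$ has separation modulus $\Theta(\sqrt s)$. In the setting of Theorem 1, its optimal ratio is therefore $\Theta(\sqrt s)$ for $k$-median and $\Theta(s)$ for $k$-means.*

*Proof.* The set contains $\mathbb R^s$, which gives the lower bound (Charikar et al., 1998). For the upper bound, we adapt the squared-sine rounding of Kindler et al. (2008) so that it preserves zeros.

Fix $h>0$. For $t\in[jh,(j+1)h]$, let $\vartheta=\pi(t-jh)/(2h)$. Round $t$ down with probability $\cos^2\vartheta$ and up with probability $\sin^2\vartheta$. The square roots of these probabilities form a unit vector $\varphi(t)\in\ell_2(h\mathbb Z)$, and $\varphi$ is $\frac\pi{2h}$-Lipschitz.

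Let $\mu_x$ be the law obtained by rounding the coordinates of $x\in\mathbb R^d$ independently. Then

$$\langle\sqrt{\mu_x},\sqrt{\mu_y}\rangle=\prod_i\langle\varphi(x_i),\varphi(y_i)\rangle\ge1-\frac12\sum_i\|\varphi(x_i)-\varphi(y_i)\|^2\ge1-\frac{\pi^2\|x-y\|^2}{8h^2}.$$

So the total variation distance between $\mu_x$ and $\mu_y$ is at most $\|\sqrt{\mu_x}-\sqrt{\mu_y}\|\le\frac\pi{2h}\|x-y\|$. Correlated sampling (Kleinberg & Tardos, 2002) draws $R(x)\sim\mu_x$ for all $x$ jointly, so that each pair disagrees with probability at most twice its total variation distance. Hence

$$\Pr\big(R(x)\ne R(y)\big)\le\pi\|x-y\|/h.\tag{4}$$

Zero coordinates stay zero, so $\|R(x)-x\|\le h\sqrt s$ for $s$-sparse $x$. Take $h=\Delta/(2\sqrt s)$ and partition by the value of $R$. This gives $\mathsf{SEP}\le2\pi\sqrt s$. □

The resulting additive error $\mathsf O(k\Lambda^z\epsilon^{-1}\log\frac n\delta)$ involves neither $s$ nor $d$. The bound of Balcan et al. (2017) depends on both $s$ and $\log d$, but holds under the stronger requirement $\delta=0$.

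### 7.2. $k$-Means with Ratio One

We next fix the radius and ask for ratio exactly one. The answer is again given by random partitions, now of the convex hull.

**Theorem 7.** *Let $X$ be any nonempty subset of the unit ball of a Hilbert space $Y$, and let $z=2$. The following are equivalent.*

*(a) For every $\Delta>0$ there is $r>0$ such that every finite subset of $\operatorname{conv}X$ has an $(r,\Delta)$-partition.*

*(b) For every $k$ and $\alpha\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and all finite $V\subseteq X$, some $(1,n^{-3})$-private algorithm on $V^n$ achieves $\mathbb E\,\mathcal L\le\mathsf{OPT}+\alpha n$.*

*(c) Statement (b) holds for $k=1$.*

*Proof.* Clearly (b) implies (c).

**(c) implies (a).** Given $\Delta$, choose $\alpha$ and then $n\ge\max\{n_0,500\}$ so that $2\alpha+2/n\le\Delta^2/160$. A finite set $V'\subseteq\operatorname{conv}X$ lies in $\operatorname{conv}V$ for some finite $V\subseteq X$. Given $x_1,\dots,x_n\in V'$, replace each $x_i$ independently by a random $x_i'\in V$ with mean $x_i$. Run the $1$-means algorithm on the new points. This is still $(1,n^{-3})$-private.

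Let $o$ be the output, and let $\bar x,\bar x'$ be the averages of the two datasets. The excess loss equals $n\|o-\bar x'\|^2$, and $\mathbb E\|\bar x'-\bar x\|^2\le1/n$. Hence $\mathbb E\|o-\bar x\|^2\le\Delta^2/160$, and $\|o-\bar x\|\le\Delta/4$ with probability at least $0.9$. In that event, any ball of radius $\Delta/8$ that contains the data lies in $\mathcal B(o,\Delta/2)$. Theorem 4 with $p=2$ now gives a $(\frac\Delta{16T_n},\Delta)$-partition of $V'$.

**(a) implies (b).** Put $\Delta=\sqrt\alpha/2$ and take $r$ from (a). Set

$$m=\lceil2/r^2\rceil,\qquad\beta=\frac\alpha{16k},\qquad\gamma=\frac14\Big(\frac\beta2\Big)^m,$$

and choose $K$ with $k(1-\gamma/2)^K\le\alpha/16$. Let $V'$ be the finite set of averages of at most $n$ points of $V$, with repetitions allowed.

Perform $K$ independent trials. In each, draw an $(r,\Delta)$-partition of $V'$, and form $\lfloor n/m\rfloor$ random disjoint groups of $m$ data points. Apply Lemma 1 to the group averages, with parameters $(\frac1{2K},\frac1{Kn^3})$. Let $C$ consist of a fixed point of $V$ and data-independent representatives of all cells with a positive noisy count. Select $k$ centers from $C$ by the $\frac12$-private exponential mechanism (McSherry & Talwar, 2007). The whole procedure is $(1,n^{-3})$-private.

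Consider an optimal cluster with at least $\beta n$ points and mean $\mu\in V'$. For $n\ge2m/\beta$, a given group lies inside this cluster with probability at least $(\beta/2)^m$. Conditioned on that, its average has expected squared distance at most $1/m$ from $\mu$, so it is within $r$ of $\mu$ with probability at least $1/2$. The expected fraction of group averages in the cell of $\mu$ is thus at least $\gamma$. With probability at least $\gamma/2$, the fraction is at least $\gamma/2$. For large $n$, the cell's count then exceeds the histogram error $\mathsf O(K\log(Kn))$.

So, except with probability $\alpha/16$, the set $C$ has a point within $\Delta$ of the mean of every such cluster. Every data point costs at most $4$, and $|C|\le Kn+1$. The expected excess loss is at most

$$n\Delta^2+4k\beta n+4n\cdot\frac\alpha{16}+\mathsf O(k\log(Kn+1)).$$

This is at most $\alpha n$ once $n$ exceeds a threshold independent of $V$. □

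Sparse vectors satisfy (a) with $r$ independent of the dimension. Points in the convex hull of the $s$-sparse vectors of the unit ball have $\|x\|_1\le\sqrt s$. The rounding of Theorem 6 has mean squared error at most $4\min\{t^2,h^2\}\le4h|t|$ on a coordinate $t$, so $\mathbb E\|R(x)-x\|^2\le4h\sqrt s$. Take $h=\Delta^2/(128\sqrt s)$, and make $x$ a singleton whenever $\|R(x)-x\|>\Delta/2$. This has probability at most $1/8$. By (4), the result is an $(\frac h{4\pi},\Delta)$-partition.

### 7.3. The Tower Is Necessary

At a constant ratio, Theorem 5 says that nontrivial accuracy needs $n=\Omega(\log^*\sigma(X))$. As a function of $\sigma$, this is nearly optimal. The example uses a mod-2 cover of a graph of large girth, an idea taken from Arzhantseva et al. (2012).

**Theorem 8.** *There is an absolute constant $\rho$ with the following property. For every integer $L\ge2$, some finite Euclidean set $X$ with $\sigma(X)\ge\sqrt L/2$ satisfies the hypothesis of Theorem 5 with $k=1$, ratio $\rho$ and $n=\tilde{\mathsf O}(\log^*L)$.*

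*Proof.* We use two published facts.

- For constant $\epsilon$ and constant failure probability, an interior point on a domain of size $N$ can be found privately from $\log^*N\cdot\operatorname{polylog}(\log^*N/\delta)$ points (Cohen et al., 2023).
- A $(1,\delta)$-private algorithm remains $(1,\delta)$-private when run on at most $n/12$ rows sampled with replacement from $n$ rows (Bun et al., 2015).

**The space.** Take a $5$-regular graph $G_0$ of girth greater than $100L$ (Erdős & Sachs, 1963). Form a graph on the pairs $(v,\omega)$, where $v\in V(G_0)$ and $\omega\in\mathbb F_2^{E(G_0)}$, by joining $(u,\omega)$ to $(v,\omega+e_{uv})$ for each edge $uv$. Let $G$ be a connected component. It is $5$-regular and has girth greater than $100L$.

Let $H$ denote the Hamming distance between second coordinates. It is at most the graph distance, and the two are equal when $H\le100L$. Indeed, for vertices $(v,\omega)$ and $(v',\omega')$, the edge set $\omega+\omega'$ is then acyclic, and its odd-degree vertices are $\{v\}\triangle\{v'\}$. So it is a path from $v$ to $v'$, and this path lifts to $G$.

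The kernel $e^{-H/L}$ is positive definite. We may therefore realize the vertices of $G$ as a Euclidean set $X$ with

$$\|x-y\|^2=1-e^{-H(x,y)/L}.$$

A set of diameter at most $1/2$ has graph distances below $L$, so it induces a forest. A partition into such sets cuts more than $3/5$ of the edges. Edges have length at most $1/\sqrt L$, and so $\sigma(X)\ge\sqrt L/2$.

**Small balls.** A ball with $\Lambda\le1/2$ is a subtree of $G$. Its metric is within constant factors of a rescaled square root of the tree metric. Its partition modulus is thus $\mathsf O(1)$, and Algorithm 1 suffices once $n$ exceeds an absolute constant.

**Large balls.** Let $\Lambda>1/2$. Every center in $X$ has loss at most $n$, so we may assume $\mathsf{OPT}<n/\rho$. Take $x^*\in X$ with loss at most $4\,\mathsf{OPT}$. Fix $\gamma>0$ with $3\sqrt\gamma\le10^{-4}/4$, and let $\mathcal T$ be the tree of vertices within graph distance $\gamma L$ of $x^*$. At most a fraction $8/(\rho\gamma)$ of the data lies outside $\mathcal T$.

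It suffices to output a point of $X$ that lies in $\mathcal T$ with probability $1-\gamma$, since then $\mathbb E\,\mathcal L\le8\,\mathsf{OPT}+3\sqrt\gamma\,n$. By the second fact, we may work with independent samples from the dataset. Each sample is used only once, and all distances below are graph distances.

*Reduction to a path.* Condition the empirical distribution on $\mathcal T$. The edges with mass above $1/3$ on both sides form a path $\Gamma$. If there are none, let $\Gamma$ be a weighted centroid. Every component of $\mathcal T\setminus\Gamma$ has some mass $q_i\le1/3$. For odd $b$, the median of $b$ samples from $\mathcal T$ lies off $\Gamma$ only if most of them fall in one component. This has probability at most

$$\sum_i\big(4q_i(1-q_i)\big)^{b/2}\le4(8/9)^{b/2-1}.$$

The median can be computed without knowing $\mathcal T$, as the vertex of $G$ with the least total distance to the samples. Choose $b$, and then $\rho$, as large constants. Medians of groups of $b$ then give independent samples from a law $\mu$ with $\mu(\Gamma)\ge1-10^{-4}$. Let $\mu_\Gamma$ be $\mu$ conditioned on $\Gamma$.

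*Finding a scale.* Form pairs of samples from $\mu$, cap their distances at $L$, and sort these values. Privately find an interior point $\ell$ of the middle tenth. Changing one pair changes this middle part by at most one element. With probability at least $1-\gamma/2$, the distance $D$ between two independent draws from $\mu_\Gamma$ satisfies $\Pr(D\le\ell)\ge1/3$ and $\Pr(D\ge\ell)\ge1/3$.

*Voting.* Let $t=\lfloor\ell/3\rfloor$. If $t=0$, some vertex has $\mu_\Gamma$-mass at least $1/15$, and each fresh pair votes for its first member. If $t\ge1$, mark each vertex of $G$ independently with probability $1/(2t)$. A fresh pair $(x,y)$ then votes for the first marked vertex, if any, on a shortest path from $x$ to $y$.

In the case $t\ge1$, some interval of at most $2\ell+1\le11t$ vertices of $\Gamma$ has $\mu_\Gamma$-mass at least $1/3$. So some interval $F$ of at most $t$ vertices has mass at least $1/33$. Extending $F$ by $t$ vertices on each side leaves its diameter below $\ell$. Hence mass at least $1/12$ lies beyond the extension on one side. With probability at least $1/6$, $F$ has no mark while the $t$ adjacent vertices on that side have one. All pairs that run from $F$ to that far part then cast the same vote.

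In both cases, with probability at least $1/6$ some vertex has vote probability at least $1/400$. The vertices off $\Gamma$ always have total vote probability at most $1/5000$. Repeat the vote $\mathsf O(\log\frac1\gamma)$ times with fresh marks, each time with $\mathsf O(\log\frac1{\gamma\delta})$ fresh pairs. Apply Lemma 1 to each vote, and output the vertex with the largest noisy count overall. By Chernoff bounds, it lies on $\Gamma\subseteq\mathcal T$ except with probability $\gamma/2$.

With $\delta=\frac1{500n^2}$, the number of samples used is $\log^*L\cdot\operatorname{polylog}(n\log^*L)$. This is at most $n/12$ for some $n=\tilde{\mathsf O}(\log^*L)$. □

## 8. Conclusions

When the additive error may not depend on the domain, no private algorithm improves on the heavy cells of a random partition by more than a constant factor in the ratio. This holds in every metric space. Two questions remain. We do not know whether $\sigma$ and $\mathsf{SEP}$ are comparable outside Euclidean space. We also do not know which finer invariant governs the additive error at ratios far below $\sigma^z$. It is polynomial in $\sigma$ for $\mathbb R^d$, while Theorem 8 shows that $\sigma$ alone cannot determine it.
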